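# Discovering Small MAXQ Hierarchies by Reordering and Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

A causally annotated trajectory fixes only a partial order on its actions. We ask how to find the safe MAXQ hierarchy that executes these actions with the fewest table entries, when it may choose any compatible order and may reuse subtasks. For deterministic domains we give a polynomial-time algorithm, HI-RES (Hierarchy Induction via REordering and Sharing), that comes within a factor $O(\kappa^2\log l)$ of the minimum. Here $l$ is the length of the trajectory, and $\kappa$ is at most the number $n$ of state variables. A polynomial dependence on $\kappa$ is unavoidable: unless NP = ZPP, the minimum cannot be approximated within $n^{1-\varepsilon}$, even for optimal trajectories. Keeping the observed order can cost a factor exponential in $n$, already for $\kappa=2$.

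## 1. Introduction

A task hierarchy is most useful when one subtask serves many occasions, so that its values are learned only once. A method that induces hierarchies from demonstrations must therefore recognize repetition. Interleaving hides repetition. If two agents each repeat a short routine and take turns irregularly, their joint trajectory may contain no long repeated segment.

HI-MAT (Mehta et al., 2008) annotates a successful trajectory with causal edges and cuts the resulting *causally annotated trajectory* (CAT) into subtasks. These must be contiguous, because MAXQ subtasks run to completion, and different instances of a subtask are not merged. The CAT, however, also shows which actions could have been executed in another order with the same result. This suggests a question. Among all orders that the CAT permits, and all ways of sharing subtasks, can we find a nearly smallest safe hierarchy?

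We answer this question for deterministic domains, measuring a hierarchy by the number of table entries that its execution uses. We show that (1) the minimum can be approximated within $O(\kappa^2\log l)$, where $\kappa\le n$ measures the available concurrency, (2) a factor $\kappa^{1-\varepsilon}(\log l)^{O(1)}$ is impossible unless NP = ZPP, and (3) in a simple domain with $\kappa=2$, every method that keeps the observed order loses a factor $\Omega(l/\log^2 l)$ on almost every optimal trajectory. Since $l$ can be exponential in $n$, the gain from reordering can far exceed the loss from approximation.

## 2. Background and Related Work

A MAXQ hierarchy (Dietterich, 2000) is a directed acyclic graph of tasks with primitive actions at its leaves. A composite task $T$ has a set of state variables $X_T$, a termination predicate $G_T$, and a set of children. It is invoked in a state outside $G_T$. Its local policy then calls children, each of which runs to completion, until $G_T$ holds.

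Mehta et al. (2008) bound the full value tables of their hierarchy by $O(l)$ times those of the best safe hierarchy consistent with the observed order. We compare against all compatible orders and use a different measure of size, explained in Section 4. Jinnai et al. (2019) prove approximation and hardness results for another objective, the choice of options that shorten value iteration. Bäckström (1998) studies reordering plans to reduce their ordering constraints or parallel execution time.

Grammar compression has been used to extract macro-actions (Lange & Faisal, 2019). The smallest grammar for a fixed word of length $l$ can be approximated within $O(\log l)$ (Rytter, 2003; Charikar et al., 2005). Our algorithm follows Rytter's plan of growing a balanced grammar along a greedy parse into repeats. It rebalances in the manner of B-trees (Bayer & McCreight, 1972). The new difficulty is that a repeat may be scattered through the order built so far.

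A word taken up to exchanges of adjacent independent letters is a Mazurkiewicz trace (Diekert & Métivier, 1997). The closest earlier work is that of Alur et al. (2003), who introduce the compression of traces, propose several schemes, and show that exchanges can help substantially. Savari (2004) studies the corresponding entropy, and Haubold et al. (2010) compute with traces that are already given by grammars. We know of no earlier logarithmic approximation, or polynomial inapproximability result, for the smallest grammar of a trace. Our proofs give both, the former for every fixed dependence alphabet.

## 3. Discovering Shared Hierarchies

We are given a deterministic factored MDP with $n$ variables and a conjunctive goal. Its DBN models identify the nonempty set $R(a)$ of variables *relevant* to each action $a$, namely those that it may check or change. We are also given a successful trajectory $\Omega=\langle s_1,a_1,\dots,a_l,s_{l+1}\rangle$ with $l\ge2$. Like Mehta et al., we assume that $\Omega$ is *non-redundant*: no proper subsequence of its actions reaches the goal from $s_1$. Logarithms are to base 2.

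### 3.1. Definitions and Notation

We write $s[X]$ for the restriction of a state to $X$. The *label* of step $i$ is $(a_i,s_i[R(a_i)])$, and the *word* of a trajectory is its sequence of labels. Two actions, or two steps, are *dependent* if their relevant sets intersect. Two sets of steps are dependent if a step of one is dependent on a step of the other.

A *causal edge* joins consecutive steps to which a given variable is relevant. These edges generate a partial order $\prec$. (HI-MAT draws edges only for the variables actually checked or changed. We draw them for all relevant variables.)

A *reordering* of $\Omega$ is a topological order of $\prec$. It can be reached from $\Omega$ by exchanging adjacent independent steps. Independent actions commute in every state, so a reordering has the same labels, final state and total reward as $\Omega$, and is also non-redundant. In particular, it repeats no state and reaches the goal only at its end.

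A family of *lanes* consists of $\kappa$ sets of pairwise dependent actions with the following property:

> (L) If $a$ and $a'$ are dependent actions of $\Omega$, possibly equal, then some lane contains $a$ and contains only actions dependent on $a'$.

We may always take one lane per variable, containing the actions to which it is relevant. We may instead take one lane per action. In Taxi a single lane suffices, because every action involves the taxi's location. The algorithm accepts any family of lanes. The steps on one lane are totally ordered by $\prec$.

A set of steps is an *ideal* if it is closed under predecessors. We write ${\downarrow}e$ for the ideal $\{f:f\preceq e\}$. A set is *convex* if it contains every step that lies between two of its members. It is *connected* if its dependence graph is connected, and its *components* are those of that graph.

Two convex sets are *copies* if there is a label-preserving order isomorphism between them. This holds whenever they have topological orders that spell the same word. The isomorphism maps each convex subset to a copy. A convex set is *available from* $J$ if it is a single step or has a copy inside $J$. Nonempty convex subsets of available sets are therefore available.

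A *grammar* is a list of symbols, each of which is a label or has one rule $A\to A_1A_2$ over earlier symbols. It generates the word derived by its last symbol. Its size is the number of symbols.

### 3.2. The HI-RES Algorithm

We add a step Start with a fresh label. It comes first, is dependent on every step, and lies on every lane. Every nonempty ideal is then connected.

The algorithm grows an ideal $J$ and maintains an ordered tree whose leaves list $J$ in topological order. We identify a node with its set of leaves and count levels upward from the leaves. Such a tree is *valid* if it satisfies two conditions:

- **(V1)** All leaves have the same depth, and every node is connected.
- **(V2)** Every internal node has at least two children, and these can be divided into four classes of pairwise independent nodes.

A valid tree has height at most $\log(l+1)$. Independent nodes cannot meet the same lane. Hence a node that meets $k$ lanes, and whose children form four such classes, has at most $4k$ children.

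Every node carries a grammar symbol that derives the word of its leaves. The tree operations *mark* the nodes that need new symbols.

**Algorithm 1** HI-RES

1. Set $J\leftarrow\{\mathsf{Start}\}$, and let $\mathcal T$ be the corresponding leaf.
2. While some step lies outside $J$, perform a *round*:
   - Find and order the candidates $P_1,\dots,P_\kappa$ (Section 3.2.1).
   - For $j=1,\dots,\kappa$, let $F\leftarrow P_j\setminus J$. If $F\ne\emptyset$:
     - If $F$ is a single step, let $\mathcal T_F$ be a leaf. Otherwise take a copy $F'\subseteq J$ of $F$, set $\mathcal T_F\leftarrow\text{Repair}(\text{Restrict}(\mathcal T,F'))$, and rename its leaves as the steps of $F$.
     - Set $\mathcal T\leftarrow\text{Repair}(\text{Join}(\mathcal T,\mathcal T_F))$ and $J\leftarrow J\cup F$.
3. Erase Start and all unused symbols, and convert the grammar into a hierarchy (Section 3.2.4).

#### 3.2.1. Segment Detection

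For each lane, find the last step $e\notin J$ on it such that ${\downarrow}e\setminus J$ is available from $J$. This set is the lane's *candidate*. If there is no such step, the candidate is empty.

Availability can be tested in polynomial time. Every step of ${\downarrow}e\setminus J$ leads to $e$ along causal edges inside that set, and a step has at most one incoming edge per variable. A proposed image of $e$ therefore determines the only possible isomorphism, which we then check. The same paths show that each nonempty $F$ in Algorithm 1 is connected.

We order the candidates from last to first. When $j$ remain, say that one of them *leads* a lane if it contains a step of that lane that none of the other $j-1$ contains. Each candidate meets a lane in an initial segment of the lane's steps outside $J$, so a lane has at most one leader. We choose as $P_j$ a candidate that leads at most $\kappa/j$ lanes. Consequently,

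$$P_j\setminus(P_1\cup\dots\cup P_{j-1})\ \text{ meets at most }\kappa/j\text{ lanes.}\tag{1}$$

#### 3.2.2. Subtask Reuse

Restrict$(\mathcal T,F')$ replaces each node $U$ by the components of $U\cap F'$. The children of a component are the components on the next lower level that it contains. They are ordered as the nodes from which they came, with ties broken arbitrarily. A node $U\subseteq F'$ keeps its subtree and symbol. All other resulting nodes are marked.

Join$(\mathcal T,\mathcal T_F)$ adds marked one-child nodes above the shorter tree until the heights agree. It then places the two trees, in this order, under a new marked root.

#### 3.2.3. Rebalancing

Repair has two phases.

*Merging.* While some node has exactly one child, take a highest such node $U$. If it is the root, delete it. Otherwise its parent is connected and has another child, so $U$ has a dependent sibling on at least one side. Let $U'$ be the nearest dependent sibling on that side. Move the child of $U$ to the near end of the children of $U'$, delete $U$, and mark $U'$.

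*Splitting.* Process the levels from the bottom up. For each marked node, start with its children as singleton groups and apply three rules in turn.

1. While some singleton has a singleton as its nearest dependent group to the right, move the former next to the latter and make them a pair.
2. Move every singleton that has a dependent group to its right to the front of the nearest such group.
3. Move every remaining singleton to the back of the nearest dependent group to its left.

Replace the node by one marked node per group. If the root is replaced by several nodes, put a new marked root above them and continue.

Finally, give each marked node with $d$ children a symbol, using $d-1$ new rules, and clear the marks.

#### 3.2.4. Termination Predicates

For a symbol $A$, let $X_A$ contain the variables relevant to the actions in its word. A label records the relevant values before its step and, by determinism, fixes those after it. Thus $X_A$ passes through the same sequence of values in every occurrence of $A$.

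A label becomes its primitive action. A rule $A\to A_1A_2$ becomes a task with abstraction $X_A$ and children $A_1,A_2$. Its termination predicate is the conjunction stating that $X_A$ has its final values. Its policy calls $A_1$ at the initial values and $A_2$ at the values left by $A_1$. The root instead terminates on the goal of the MDP, whose variables are added to its abstraction.

## 4. Theoretical Analysis

### 4.1. Hierarchies and Grammars

**Definition 1** *A hierarchy with a deterministic policy is safe if $X_a=R(a)$ for each primitive action, each composite task contains the variables of its children, and the termination predicate and policy of each task $T$ depend only on $s[X_T]$.*

This is the structural condition behind the safety theorem of Mehta et al. It forces the root to contain every variable that the trajectory involves. The full table of the root is then as large as that of a flat learner on those variables, however good the decomposition is. We therefore count the entries that are used, as a sparse table would.

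**Definition 2** *An entry of an execution is a pair $(T,s[X_T])$ such that, in state $s$, task $T$ chooses a child or is executed as a primitive action. The size of a hierarchy with a policy is the number of distinct entries in its execution from $s_1$. We write $\mathrm{OPT}_=(\Omega)$ for the least size of a safe hierarchy that executes $\Omega$, and $\mathrm{OPT}(\Omega)$ for the least size of one that executes some reordering of $\Omega$.*

Competing hierarchies may have arbitrary termination predicates and any number of children per task. Ours have at most two children per task, so counting a value for each child would at most double their size.

**Theorem 1** *If the smallest grammar for the word of $\Omega$ has size $g_=$, then $g_=\le\mathrm{OPT}_=(\Omega)\le2g_=$. The conversion of Section 3.2.4 turns any grammar for this word into a safe hierarchy of at most twice its size that executes $\Omega$.*

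**Proof:** Consider a safe hierarchy that executes $\Omega$. By safety and determinism, an entry $(T,x)$ determines the word executed from that moment until $T$ terminates. For primitive $T$, this word is a label. Otherwise it is the word of an entry of the chosen child, possibly followed by the word of the next entry of $T$. Each entry thus contributes at most one symbol. The resulting grammar is acyclic, because each reference shortens the word or descends in the task graph.

Conversely, the converted hierarchy is safe by construction. During an occurrence of $A$, variables outside $X_A$ do not change. Since $\Omega$ repeats no state, the successive values of $X_A$ are distinct. The two policy decisions are therefore made in different abstract states, and the termination predicate first holds at the end of the occurrence. The goal likewise first holds at the end of $\Omega$. By induction, each task executes its word. There is one entry per label and there are two per rule. □

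From now on, $g$ denotes the least grammar size over all reorderings. Applying Theorem 1 to each reordering gives

$$g\le\mathrm{OPT}(\Omega)\le2g.\tag{2}$$

### 4.2. The Approximation Guarantee

**Lemma 1** *HI-RES performs at most $g$ rounds.*

**Proof:** Take the derivation tree of an optimal grammar, and expand only the leftmost occurrence of each symbol. This tree has at most $g$ leaves. They divide an optimal reordering into segments, each of which is a single step or repeats a word lying wholly to its left (Rytter, 2003). Let $I_i$ consist of Start and the first $i$ segments.

We show that $J\supseteq I_i$ after $i$ rounds. Suppose that $J\supseteq I_i$ and $e\in I_{i+1}\setminus J$. Then ${\downarrow}e\setminus J$ is a convex subset of segment $i+1$, so it is available from $J$. The candidate of any lane through $e$ therefore reaches $e$ or a later step of that lane. In either case the next round adds $e$. □

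The next lemma shows that a scattered copy cuts only a few nodes of a valid tree.

**Lemma 2** *Let $\mathcal T$ be a valid tree for the ideal $J$. Let $F'\subseteq J\setminus\{\mathsf{Start}\}$ be convex and connected, and let it meet $k$ lanes. Then Restrict$(\mathcal T,F')$ lists $F'$ in topological order, satisfies (V1), has at most $4k$ children per node, and has at most $2k$ marked nodes per level.*

**Proof:** The result has a single root because $F'$ is connected, and (V1) holds by construction. Let $U$ be the lowest common ancestor in $\mathcal T$ of two dependent steps of $F'$. They lie in one component of $U\cap F'$ and come from different children of $U$, so their order is preserved. Components of one node are mutually independent. The four classes of children are therefore inherited, which gives the bound $4k$.

Let $Q$ be a component of $U\cap F'$, where $U\not\subseteq F'$. Since $U$ is connected, there are dependent steps $e\in Q$ and $e'\in U\setminus Q$. Since $Q$ is a component, $e'\notin F'$. By (L), some lane through $e$ has only steps dependent on $e'$. (If $e'$ is Start, any lane through $e$ will do.)

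Suppose that $e\prec e'$, and let $f$ be the last step of $F'$ on this lane. The steps $f$ and $e'$ are comparable, and $e'\prec f$ would contradict the convexity of $F'$. Hence $e\preceq f\prec e'$. The node $U$ is convex, being an interval in a topological order of an ideal, so $f\in U$. As $f$ is dependent on $e$, we have $f\in Q$. Symmetrically, if $e'\prec e$, then $Q$ contains the first step of $F'$ on the lane.

Every marked node thus contains one of at most $2k$ fixed steps, and the nodes on a level are disjoint. □

**Lemma 3** *Consider a tree of height $h$ that lists its steps in topological order, satisfies (V1), meets at most $k$ lanes, and has at most $4k$ children per node. Suppose that at most $p$ nodes per level are marked, parents of marked nodes are marked, and unmarked internal nodes satisfy (V2). Then Repair produces a valid tree and adds at most $10pkh$ rules.*

**Proof:** A merge moves a set of steps past independent siblings and unites two dependent connected sets. It therefore preserves topological order and (V1). Each merge deletes a node, so the phase ends, and it leaves at least two children at every internal node.

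On each level, consider the sum over marked nodes $U$ of
$$\max\{4k+1,\ \text{number of children of }U\}.$$
Initially it is at most $5pk$. A merge removes a term $4k+1$, and either introduces a term $4k+1$ or raises an existing term by at most one. On the parent's level it can only lower a term. So after merging, the marked nodes of each level have at most $5pk$ children in total.

Now consider the splitting of one node. Rule 1 passes only independent groups. After rule 1, the target of every singleton in rule 2 is a pair. If two such singletons are dependent, the target of the left one lies strictly between them. Rule 2 thus preserves the order of dependent children, and the singletons that join one pair are pairwise independent.

The singletons left for rule 3 have no dependent child to their right, so they too are pairwise independent. By connectedness each has a dependent group to its left, and this group is not a singleton. Their moves again pass only independent children.

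Every final group is therefore connected and has at least two members. Its four classes are the arrivals under rule 2, each member of the pair, and the arrivals under rule 3. This establishes validity. Subtrees of nodes that stay unmarked never change.

Let $m_i$ count the children of marked nodes on level $i$ when that level is split. Level $i-1$ produces at most $m_{i-1}/2$ groups. Hence $m_i\le5pk+m_{i-1}/2$ for $i\le h$, and $m_i\le m_{i-1}/2$ for $i>h$. The number of new rules is at most $\sum_i m_i\le10pkh$. □

**Theorem 2** *In polynomial time, HI-RES produces a safe hierarchy that executes a reordering of $\Omega$ and has size $O(\kappa^2\log l)\cdot\mathrm{OPT}(\Omega)$.*

**Proof:** Both Restrict and Join mark the parent of every marked node and leave valid subtrees unmarked. Let $h=\log(l+1)$. By (1) and Lemmas 2 and 3, building the $j$th tree $\mathcal T_F$ of a round adds at most $20(\kappa/j)^2h$ rules.

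The root made by Join is connected because it contains Start, and Join marks at most one node per level. By Lemma 3, the following repair adds at most $10\kappa(h+1)$ rules. A round therefore adds at most

$$\sum_{j=1}^{\kappa}\left(\frac{20\kappa^2h}{j^2}+10\kappa(h+1)\right)=O(\kappa^2\log l)$$

rules. There are at most $g$ rounds and at most $g$ distinct labels. Erasing Start does not enlarge the grammar. Theorem 1 and (2) give the size bound. All trees have $O(l\log l)$ nodes, so the running time is polynomial. □

**Corollary 1** *With one lane per action of $\Omega$, the approximation factor is $O(l^{2/3}\log^{1/3}l)$, whatever the number of variables.*

**Proof:** Now $\kappa\le g$. A grammar without unused symbols has at most $2l$ symbols. The factor is thus $O(\min\{l/g,\ g^2\log l\})$, and this minimum is at most $(l/g)^{2/3}(g^2\log l)^{1/3}$. □

The construction of the grammar uses only labels and their relevant sets. Any dependence relation can be realized with one variable per dependent pair, so the same guarantees hold for the smallest grammar of an arbitrary trace.

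### 4.3. The Cost of Concurrency

By Theorem 1 and the algorithms for words, $\mathrm{OPT}_=$ can be approximated within $O(\log l)$ for any number of variables. Choosing the order is much harder.

**Theorem 3** *Let $\varepsilon>0$. Unless NP = ZPP, no polynomial-time algorithm approximates $\mathrm{OPT}(\Omega)$ within $n^{1-\varepsilon}(\log l)^{O(1)}$, or within $l^{1/3-\varepsilon}$. This holds even if $\Omega$ is a shortest successful trajectory.*

We reduce from Betweenness, which is NP-complete (Opatrny, 1979). Its input is a set $V$ and a list of triples $\tau=(u,v,w)$ of distinct elements. It asks for a linear order of $V$ in which $v$ lies between $u$ and $w$ for every triple.

Our trajectory has one job for each cell of an $N\times N$ grid. Given a solution, each job can be assembled from a few subtasks shared along its row or column. Without a solution, the pieces shared along a row would have to predict random data belonging to the columns, or conversely. Few pieces cannot do this.

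**Letters.** The letters are the elements of $V$, together with $c_\tau,c'_\tau,d_\tau,d'_\tau$ for each triple. Let $q$ be their number. We define three kinds of words, with the order constraints imposed for every $\tau=(u,v,w)$.

| Kind | Letters | Order constraints |
|---|---|---|
| $\alpha$ | elements and all $c,c'$, once each | $c'_\tau<u<c_\tau$ |
| $\beta$ | all $c,c',d,d'$, once each | $d_\tau<c_\tau$ and $c'_\tau<d'_\tau$ |
| $\gamma$ | all $c,c'$ twice, other letters once | $d'_\tau<w<d_\tau$ and (first $c_\tau$) $<v<$ (second $c'_\tau$) |

**Lemma 4** *If some $\gamma$-word is an interleaving of an $\alpha$-word and a $\beta$-word, then the Betweenness instance has a solution.*

**Proof:** Order $V$ as in the $\gamma$-word. The $c_\tau$ of the $\alpha$-word follows $u$. The $c_\tau$ of the $\beta$-word follows $d_\tau$, and hence $w$. One of them precedes $v$, so $u<v$ or $w<v$. The mirror argument for $c'_\tau$ gives $v<u$ or $v<w$. Thus $v$ lies between $u$ and $w$. □

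**Templates.** We enforce the constraints with *barriers*, each of which covers some letters. For $x\in V$ and each triple $\tau$:

- $I^\alpha_x$ covers $x$ and the $c'_\tau$ of triples that begin with $x$. The barrier $O^\alpha_x$ covers $x$ and the $c_\tau$ of those triples.
- $I^\beta_\tau$ covers $c'_\tau,d'_\tau$, and $O^\beta_\tau$ covers $c_\tau,d_\tau$.
- $I^\gamma_x$ covers $x$, the $d'_\tau$ of triples that end with $x$, and the $c_\tau$ of triples with middle $x$. The barrier $O^\gamma_x$ is the same with $d_\tau,c'_\tau$ in place of $d'_\tau,c_\tau$.

A bold symbol stands for all letters or barriers of that type, in a fixed order. The three templates are

$$\alpha:\ \mathbf c'\,\mathbf I^\alpha\,\mathbf x\,\mathbf O^\alpha\,\mathbf c,\qquad
\beta:\ \mathbf d\,\mathbf c'\,\mathbf I^\beta\,\mathbf O^\beta\,\mathbf c\,\mathbf d',\qquad
\gamma:\ \mathbf d'\,\mathbf c\,\mathbf c'\,\mathbf I^\gamma\,\mathbf x\,\mathbf O^\gamma\,\mathbf d\,\mathbf c\,\mathbf c'.$$

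**The trajectory.** Let $N=q^r$ for an integer constant $r>4+4/\varepsilon$. We may assume that $q$ is large. There are $N$ *threads*. For each letter $a$ and thread $t$ there is a Boolean variable $(a,t)$. The action $\mathsf{Set}(a,t)$ sets it to 1 and involves no other variable.

Choose sets of threads $Y_1,\dots,Y_N,Z_1,\dots,Z_N$ independently and uniformly. Job $(i,j)$ runs template $\alpha$ on $Y_i\setminus Z_j$, then $\beta$ on $Z_j\setminus Y_i$, and then $\gamma$ on $Y_i\cap Z_j$. To run a template on a set of threads, replace each letter $a$ by the actions $\mathsf{Set}(a,t)$ for those threads. Replace each barrier by a *single* action that involves the variables of its covered letters on all those threads. The job ends with a closing barrier that involves every variable $(a,t)$. The trajectory $\Omega$ consists of the $N^2$ jobs in sequence.

Barriers in different jobs are different actions. Each of the at most $4q$ barrier names has its own counter variable. A barrier in the $m$th job requires its counter to be $m-1$. It requires each of its Boolean variables to be 1 if the previous step of $\Omega$ on that variable is a Set, and 0 otherwise. If these conditions hold, it advances its counter and clears its Boolean variables. Otherwise it does nothing.

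All variables start at 0, and the goal is that every counter equals $N^2$. The models have polynomial size, with $n\le5qN$ and $l\le6qN^3$.

Any successful trajectory must execute every barrier successfully. Each time a barrier requires a variable to be 1, a separate Set is needed. In $\Omega$, the next step on the variable of each Set is a barrier, so $\Omega$ uses exactly this many. It is therefore shortest, and in particular non-redundant.

**Lemma 5** *If the instance has a solution, then $g=O(qN^2)$ for every choice of the random sets.*

**Proof:** Let $[a]_i$ be the sequence of actions $\mathsf{Set}(a,t)$ for $t\in Y_i$, and let $\langle a\rangle_j$ be that for $t\in Z_j$. Each Set always has the same label, so all these sequences together need $O(qN^2)$ symbols.

Reorder job $(i,j)$ as follows. For each $x\in V$, in the order of the solution, execute:

1. $\langle c'_\tau\rangle_j\ I^\beta_\tau\ \langle d'_\tau\rangle_j$ for each $\tau$ that ends with $x$;
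2. $[c'_\tau]_i$ for each $\tau$ that begins with $x$;
3. $I^\alpha_x\ I^\gamma_x\ [x]_i\ O^\alpha_x\ O^\gamma_x$;
4. $[c_\tau]_i$ for each $\tau$ that begins with $x$;
5. $\langle d_\tau\rangle_j\ O^\beta_\tau\ \langle c_\tau\rangle_j$ for each $\tau$ that ends with $x$.

Finish with the closing barrier.

This is a reordering provided that every variable sees the same sequence of actions as in its template. That can be read directly from the list, except for the variables of $c_\tau$ and $c'_\tau$ on threads in $Y_i\cap Z_j$. These must see $c_\tau I^\gamma_vc_\tau$ and $c'_\tau O^\gamma_vc'_\tau$. They do, because one copy of each letter is executed with $u$, the other with $w$, and $v$ lies between them.

Each job now has $O(q)$ pieces and needs $O(q)$ further symbols. □

**Lemma 6** *If the instance has no solution, then with probability $1-o(1)$ we have $g=\Omega\big(N^3/(q^2\log^4N)\big)$.*

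**Proof:** Put
$$b=\lceil8\log N\rceil,\qquad B=200qb,\qquad M=\left\lfloor\frac{N^2}{6400B\log N}\right\rfloor.$$

For a word $W$ of Set actions, let $W|t$ be its sequence of letters on thread $t$. For row $i$, call $t$ *deviant in $W$* if either $t\in Y_i$ and $W|t$ is not an $\alpha$-word, or $t\notin Y_i$ and $W|t$ is nonempty. The *row advantage* of $W$ at $(i,j)$ is the number of deviant threads inside $Z_j$ minus the number outside $Z_j$. Define deviance for column $j$, and the *column advantage*, symmetrically, using $\beta$-words and exchanging $Y_i$ with $Z_j$.

*Properties of the random sets.* Each of the following holds with probability $1-o(1)$.

**(a)** Every $Y_i\cap Z_j$ has at least $0.22N$ threads. This follows from Hoeffding's inequality and a union bound.

**(b)** No $b$ threads lie in $Y_i\cup Z_j$ for each of $b$ jobs $(i,j)$ with distinct rows and distinct columns. The failure probability is at most $N^{3b}(3/4)^{b^2}=o(1)$.

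**(c)** For every row $i$ and every collection of at most $M$ words of length $B$, fewer than $N/4$ columns $j$ admit a concatenation of at most $2qN/B$ of these words with row advantage at least $N/10$ at $(i,j)$. The symmetric statement holds for columns.

To prove (c), condition on the sets $Y_i$. Fix a row, a collection, $\lceil N/4\rceil$ columns, and a concatenation for each column. The deviant sets are now fixed, so the advantages are independent sums of at most $N$ random signs each. By Hoeffding's inequality, each reaches $N/10$ with probability at most $2^{-N/200}$.

It suffices to consider lists of exactly $M$ words, of which there are $(qN)^{BM}\le2^{N^2/3200}$. There are at most $2^N$ sets of columns, and at most $(M+1)^{2qN/B}\le2^{N/400}$ concatenations per column. Including the symmetric statement, the failure probability is at most

$$2N\cdot2^{N^2/3200+N}\cdot\big(2^{-N/400}\big)^{N/4}=o(1).$$

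*Pools.* Assume (a)–(c), and take a grammar of size $g$ for a reordering. Erasing all barriers does not enlarge it. Because of the closing barriers, the remaining word is a concatenation of job words $W_{ij}$. Because of the other barriers, $W_{ij}|t$ is an $\alpha$-, $\beta$- or $\gamma$-word according to the template run on $t$. It is empty if $t\notin Y_i\cup Z_j$.

Cut each $W_{ij}$ into *blocks* of length $B$ and a remainder shorter than $B$. A job has at most $2qN/B$ blocks. There are at most $gB$ distinct blocks overall, since each straddles the junction of some rule in one of fewer than $B$ positions (Charikar et al., 2005).

A job has at most $2q$ letters per thread, so a block involves at least $b$ threads. We use (b) to limit sharing, in the spirit of Nechiporuk (1969). The jobs in which a given block occurs include no $b$ with distinct rows and columns. By König's theorem, they are covered by fewer than $b$ rows and columns. Put the block into the *pool* of each of these. The pools have total size at most $gBb$.

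Let $W^{\rm row}_{ij}$ be the concatenation, in order, of the blocks of $W_{ij}$ that lie in the pool of row $i$. Let $W^{\rm col}_{ij}$ be that of its other blocks, all of which lie in the pool of column $j$.

*Every job has a large advantage.* Add the row advantage of $W^{\rm row}_{ij}$ to the column advantage of $W^{\rm col}_{ij}$. Consider the contribution of a thread $t$ that does not occur in the remainder.

- If $t\notin Y_i\cup Z_j$, both words are empty on $t$. The contribution is 0.
- If $t\in Y_i\setminus Z_j$, row deviance contributes $-1$ and column deviance contributes $+1$. If $t$ is not deviant for the column, the column word is empty on $t$. The row word is then the whole $\alpha$-word, so $t$ is not deviant for the row. The contribution is thus at least 0.
- The case $t\in Z_j\setminus Y_i$ is symmetric.
- If $t\in Y_i\cap Z_j$, either deviance contributes $+1$. By Lemma 4, at least one occurs.

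Fewer than $B$ threads occur in the remainder, and each contributes at least $-2$. By (a), the sum is at least $0.22N-3B\ge N/5$. One of the two advantages is therefore at least $N/10$.

Suppose that it is the row advantage for at least half of the jobs; the other case is symmetric. Then at least $N/4$ rows contain at least $N/4$ such jobs each. By (c), the pool of each of these rows has more than $M$ blocks. Hence $gBb\ge MN/4$, which is the claimed bound. □

**Proof of Theorem 3:** By (2) and Lemmas 5 and 6, the bounds on OPT in the two cases differ by a factor $\Omega(q^{r-3}/\log^4q)$. We have $n=O(q^{r+1})$ and $l=O(q^{3r+1})$. Since $r>4/\varepsilon$, this gap exceeds both factors in the theorem for large $q$.

An approximation algorithm would therefore give a test that always accepts solvable instances and rejects unsolvable ones with probability $1-o(1)$. This implies NP $\subseteq$ coRP, and hence NP = ZPP. □

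With one lane per variable we have $\kappa=n$. The factor $\kappa^2$ in Theorem 2 therefore cannot be replaced by $\kappa^{1-\varepsilon}$ under the same assumption.

## 5. Contribution of the Reordering

Alur et al. (2003) observed that exchanges can shrink a grammar. The following domain shows that the effect can be exponential for almost every optimal demonstration.

The state consists of two binary counters with $m$ bits each. For either counter, $\mathsf{Inc}(i)$ checks that bit $i$ is clear and that all lower bits are set. If so, it sets bit $i$ and clears the lower bits, and otherwise it does nothing. All bits are initially clear, and the goal is to set them all. The shortest trajectories are the interleavings of the two counting sequences, with $l=2(2^m-1)$. One lane per counter gives $\kappa=2$.

**Theorem 4** *Every shortest trajectory in this domain has $\mathrm{OPT}\le12m$, and HI-RES returns a hierarchy of size $O(m^2)$ for it. All but a fraction $(l+1)2^{-l/2}$ of these trajectories have $\mathrm{OPT}_=>l/(4\log l)$.*

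**Proof:** On a given counter, a successful $\mathsf{Inc}(i)$ always has the same label $\sigma_i$. The word of that counter is $w_m$, where $w_1=\sigma_0$ and $w_{i+1}=w_i\sigma_iw_i$. Running one counter after the other thus needs at most $6m$ symbols. The first two claims follow from (2) and Theorem 2.

Grammars of size at most $s=\lfloor l/(4\log l)\rfloor$ over the $2m$ labels generate at most $(2m+s^2)^s\le l^{2s}\le2^{l/2}$ words. There are $\binom{l}{l/2}\ge2^l/(l+1)$ interleavings, and their words are distinct. Theorem 1 gives the last claim. □

The lower bound applies to every safe hierarchy that reproduces the observed order, however its subtasks are chosen or merged.

## 6. Conclusion

The causal edges of a trajectory suffice to undo an arbitrary interleaving. From them, HI-RES builds a safe hierarchy within a factor $O(\kappa^2\log l)$ of the smallest one for any compatible order. The freedom to reorder can shrink a hierarchy exponentially. It also makes a polynomial loss in $\kappa$ unavoidable, unless NP = ZPP.

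Our bounds place the best exponent of $\kappa$ between 1 and 2, and we have not determined it. The guarantees concern the entries needed to execute the demonstrated behavior, and do not bound learning time on a target task. They also rely on determinism. In a stochastic domain one entry can lead to many words, so the correspondence with grammars in Theorem 1 would need a replacement.
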